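\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\conv}{\textup{conv}}

\title{On the number of integer variables in chance constraints with exponentially many scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angulo showed that a linear chance constraint whose equally likely scenarios are parametrized by $\{0,1\}^m$ can be modeled without one binary variable per scenario. We determine how far the number of integer variables can be reduced when decisions are continuous and the feasible set must be described exactly. Let the coefficients and the right-hand side vary freely, and allow $k-1$ violated scenarios, where $3\le k\le 2^{m-2}$. The least number of integer variables in a mixed-integer convex formulation of any size is asymptotic to $(k-2)\log_2(m/k)$ if $k/m\to0$, and to $m\log_2(k/m)$ if $k/m\to\infty$. At any fixed failure tolerance below $1/4$ it is therefore $(1+o(1))m^2$, and writing the integer vector of Angulo's formulation in binary is asymptotically optimal. On bounded domains, our upper bounds are attained by mixed-integer linear formulations of size polynomial in $k$ and $m$. For joint constraints with at least $2(k-1)$ freely varying rows, the minimum is exactly $\lceil\log_2\binom{2^m}{k-1}\rceil$.
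\end{abstract}

\section{Introduction}

A chance constraint over finitely many scenarios is normally modeled with one binary variable for each scenario. This is hopeless when the scenarios are generated by $m$ independent coin flips, although the distribution itself is then trivial to write down. How many integer variables does such a constraint really need?

We study this question in the model of Angulo \cite{angulo}. The data are $A\in\RR^{n\times m}$, $\bar a\in\RR^n$, $b_0\in\RR$ and $X\subseteq\RR^n$, and the feasible set is
\begin{equation}\label{model}
\left\{x\in X:\ (\bar a+Az)^\top x\geq b_0\ \textrm{ fails for at most $k-1$ vectors } z\in\{0,1\}^m\right\}.
\end{equation}
Under the uniform distribution, a failure tolerance $\epsilon$ corresponds to $k-1=\lfloor\epsilon2^m\rfloor$. For explicitly listed scenarios, such problems were studied in \cite{roos,qiu}.

\begin{example}\label{assets}
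Take $m=n$ assets with independent returns, where asset $j$ returns $l_j<0$ or $g_j>0$ with equal probability. This is \eqref{model} with $\bar a=l$ and $A=\textup{diag}(g-l)$; see \cite[Example 2]{angulo}. The vector $x$ holds the amounts invested, and $b_0<0$ limits the loss.
\end{example}

Let $Y_{j,m}$ be the set of sums of $j$ distinct vectors of $\{0,1\}^m$. Theorem~1 of \cite{angulo} states that $\conv(Y_{j,m})$ has an extended formulation of size $\mathcal O(j^2m)$. It leads to a formulation of \eqref{model} in which the discarded scenarios are represented only by their sum $y\in Y_{k-1,m}$, and whose only nonlinear term is $x^\top Ay$. If $x$ is binary, this term is linearized in \cite{angulo}, and $\mathcal O(n)$ binary variables suffice. If $x$ is continuous and bounded, one can instead expand $y$ in base two, which takes $m\lceil\log k\rceil$ binary variables. (All logarithms are in base two.) At a fixed tolerance this is about $m^2$.

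There are reasons to hope for fewer.
\begin{itemize}
\item Different sets of discarded scenarios can share one value of the integer variables. For $k=2$ there are $2^m$ choices of the discarded scenario, and yet we will see that one binary variable is enough.
\item A general integer variable can take many values, and $y$ has only $m$ entries.
\item One may allow nonlinear convex constraints and arbitrarily many continuous variables.
\end{itemize}

We show that, for large $k$, none of these helps asymptotically. Our contributions are the following.
\begin{itemize}
\item For $3\le k\le2^{m-2}$ and freely varying coefficients and right-hand side, we determine the least number of integer variables in an exact mixed-integer convex formulation. The answer is sharp up to a factor $1+o(1)$ when $k/m$ tends to $0$ or $\infty$, and up to a constant factor when $k=\Theta(m)$ (Theorem~\ref{main}). The expansion of $y$ in base two turns out to be asymptotically optimal when $k$ is superpolynomial in $m$. For $k=m^c$ with $c>1$, it is wasteful by a factor $c/(c-1)$.
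\item On bounded domains, we attain these bounds with mixed-integer linear formulations of size polynomial in $k$ and $m$ (Proposition~\ref{compact}).
\item We obtain the same asymptotics for Example~\ref{assets} with continuous investments, provided that $k\le 2^{n-3}$ and that a feasible position in a single asset can lose more than $|b_0|$ (Corollary~\ref{portfolio}). We also find the exact minimum for joint constraints with at least $2(k-1)$ free rows (Theorem~\ref{joint}).
\end{itemize}
The lower bounds concern exact descriptions of the feasible set with continuous decisions. They do not cover binary decisions, approximations, or reformulations that preserve only the optimum of one objective.

The closest earlier lower bound technique is the midpoint lemma of Lubin, Vielma and Zadik \cite{lvz}: if a set contains $w$ points whose pairwise midpoints lie outside it, then it needs at least $\log w$ integer variables. We use their parity argument, applied along rays. The bounds on integer variables in \cite{cwz,ssw} concern linear formulations of limited size for combinatorial polytopes, whereas ours place no limit on size. We know of no earlier lower bound of this kind for \eqref{model}.

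The sets of scenarios that can be violated together are the threshold subsets of the hypercube. Zuev \cite{zuev} proved that there are $2^{(1+o(1))m^2}$ of them by counting subspaces, using a theorem of Odlyzko \cite{odlyzko}; see \cite{bv} for an exposition and \cite{xie} for recent sharp asymptotics. We borrow this way of counting, and claim no novelty for counts of threshold sets. As the case $k=2$ shows, such counts do not by themselves give lower bounds. The main additional point is that one convex piece of a formulation can serve only as many of these subspaces as a $0/1$ polytope has faces.

Section~\ref{approach} states the main theorem and reduces the lower bounds to a coloring problem. Section~\ref{upper} constructs the formulations and Section~\ref{lower} proves the lower bounds. Section~\ref{extensions} treats joint constraints and other binary polytopes, and Section~\ref{conclusions} lists what remains open.

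\section{The approach}\label{approach}

We identify $u=(d,b)\in\RR^{m+1}$ with the affine function $u(z):=d^\top z-b$, and write
$$S(u):=\{z\in\{0,1\}^m:\ u(z)<0\},\qquad T(u):=\{z\in\{0,1\}^m:\ u(z)=0\}$$
for its violated and tight scenarios. Our object of study is the cone
$$F_{k,m}:=\{u\in\RR^{m+1}:\ |S(u)|\leq k-1\}.$$
A point $x\in X$ belongs to \eqref{model} if and only if $(A^\top x,\,b_0-\bar a^\top x)\in F_{k,m}$. Thus a formulation of $F_{k,m}$ serves every instance with closed convex $X$. Conversely, $F_{k,m}$ is itself an instance of \eqref{model}.

A \emph{formulation} of $G\subseteq\RR^n$ with $p$ integer variables is a closed convex set $M\subseteq\RR^n\times\RR^q\times\RR^p$, for some $q$, such that
$$G=\{x:\ (x,w,\zeta)\in M\ \textrm{ for some } w\in\RR^q,\ \zeta\in\ZZ^p\}.$$
Let $\mu(G)$ be the least possible $p$, and put $\mu_{k,m}:=\mu(F_{k,m})$. This parameter was introduced in \cite{lvz}. Our lower bounds do not use closedness, and our upper bounds use only binary integer variables.

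\begin{theorem}\label{main}
Let $m\to\infty$ and let $k=k(m)$ satisfy $3\leq k\leq2^{m-2}$. Then
$$\mu_{k,m}=\begin{cases}
(1+o(1))\,(k-2)\log(m/k)&\textrm{if } k/m\to0,\\
\Theta(m)&\textrm{if } k=\Theta(m),\\
(1+o(1))\,m\log(k/m)&\textrm{if } k/m\to\infty.
\end{cases}$$
In particular, $\mu_{k,m}=(1+o(1))m^2$ if $k-1=\lfloor\epsilon2^m\rfloor$ for a fixed $0<\epsilon<1/4$.
\end{theorem}

Call $u$ \emph{saturated} if $|S(u)|=k-1$. Two saturated points $u,u'$ are \emph{in conflict} if $T(u)\cap S(u')$ or $T(u')\cap S(u)$ is nonempty. In the first case, a small step from $u$ towards $u'$ violates one scenario too many. Let $\chi_{k,m}$ be the least number of conflict-free classes that partition the saturated points with $d\geq0$.

Points in conflict cannot lie in a common convex subset of $F_{k,m}$, so any formulation with binary variables needs at least $\log\chi_{k,m}$ of them. Their midpoint may well be feasible, however, and the midpoint lemma does not apply directly. Rescaling the points removes this obstacle.

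\begin{lemma}\label{rays}
Let $G\subseteq\RR^n$, let $x(\cdot):\RR^{m+1}\to\RR^n$ be affine, and let $B$ be a ball centered at the origin. Suppose that, for all $u=(d,b)\in B$ with $d\geq0$, we have $x(u)\in G$ if and only if $u\in F_{k,m}$. Then $\mu(G)\geq\log\chi_{k,m}$. In particular, $\mu_{k,m}\geq\log\chi_{k,m}$.
\end{lemma}

\begin{proof}
Let $M$ be a formulation of $G$ with $p$ integer variables, and let $u$ be saturated with $d\geq0$. For each large integer $i$ we have $x(u/i)\in G$, so we can choose $(x(u/i),w_i,\zeta_i)\in M$ with $\zeta_i\in\ZZ^p$. Some residue of $\zeta_i$ modulo two occurs for infinitely many $i$. Label $u$ with such a residue. There are at most $2^p$ labels.

Suppose that $u$ and $u'$ have the same label and that $z\in T(u)\cap S(u')$. Fix an index $i$ at which $u$ attains the label, and take a much larger index $i'$ at which $u'$ attains it. The midpoint of the two chosen points of $M$ has an integral last block. Hence $\frac12(u/i+u'/i')\in F_{k,m}$. But this function is negative at $z$, and for large $i'$ it is also negative on all of $S(u)$. It violates at least $k$ scenarios, a contradiction. So the labels define conflict-free classes.
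\end{proof}

\section{Formulations with few binary variables}\label{upper}

A union of closed convex cones $P_1,\ldots,P_N$ has a formulation with $p=\lceil\log N\rceil$ binary variables. Indeed, take distinct $c_1,\ldots,c_N\in\{0,1\}^p$ and impose
$$u=\sum_iu^i,\quad u^i\in P_i,\quad\|u^i\|_2^2\leq\lambda_i\tau,\quad\tau,\lambda_i\geq0,\quad\sum_i\lambda_i=1,\quad\zeta=\sum_i\lambda_ic_i.$$
If $\zeta$ is integral, then $\lambda$ is a unit vector, and only one $u^i$ can be nonzero. This combines the formulation for unions in \cite{lvz} with the logarithmic encoding of \cite{vn}. It therefore suffices to cover $F_{k,m}$ by few such cones.

\subsection{Counting the discarded sets}

A \emph{$j$-set} is a set of the form $S(u)$ with exactly $j$ elements. Let $t_{j,m}$ be the number of $j$-sets of $\{0,1\}^m$, and put $y(S):=\sum_{z\in S}z$. If $S=S(u)$ is a $j$-set, then it is the unique minimizer of $d^\top y(S')$ among all sets $S'$ with $j$ elements. Hence $y(S)$ determines $S$, as observed by Chow \cite{chow}.

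\begin{lemma}\label{count}
For $1\leq j\leq2^m$,
\begin{align}
t_{j,m}&\leq2^m\binom{m+\lfloor j\log j\rfloor}{m},\label{count1}\\
t_{j,m}&\leq4^m\,(j+1)^{\sqrt{2j}+2}\binom{m+j}{m}.\label{count2}
\end{align}
\end{lemma}

\begin{proof}
Let $S=S(u)$ be a $j$-set. At the cost of a factor $2^m$, we apply reflections $z_i\mapsto1-z_i$ so that $d\geq0$. Then $S$ is closed downwards. Each of its elements has at most $\log j$ ones, so the entries of $y(S)$ sum to at most $j\log j$. This gives \eqref{count1}.

Next, let $I$ index the $\min\{m,\lceil\sqrt{2j}\rceil+1\}$ smallest entries of $d$. Suppose that some $z\in S$ has two ones outside $I$. Then $S$ contains the origin and all $\binom{|I|}{2}\geq j$ sums of two distinct unit vectors supported on $I$, which is impossible. So the entries of $y(S)$ outside $I$ sum to at most $j$. There are at most $2^m$ choices for $I$ and at most $j+1$ for each entry in $I$, which gives \eqref{count2}.
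\end{proof}

\subsection{Covering the feasible set}

\begin{proposition}\label{cover}
For $2\leq k\leq2^m$ we have $\mu_{k,m}\leq\lceil\log t_{k-1,m}\rceil$. If also $k\leq m+2$, then
\begin{equation}\label{small}
\mu_{k,m}\leq\left\lceil\log\left(2\binom{m}{k-2}t_{k-1,k-2}\right)\right\rceil=\log\binom{m}{k-2}+\mathcal O(k).
\end{equation}
\end{proposition}

\begin{proof}
Let $u\in F_{k,m}$. Break the ties among the values $d^\top z$ by a small generic perturbation of $d$, and let $S$ consist of the $k-1$ vectors with the smallest values. Then $S$ is a $(k-1)$-set containing $S(u)$. Hence $F_{k,m}$ is the union, over all $(k-1)$-sets $S$, of the cones $\{u:\ u(z)\geq0\ \forall z\notin S\}$. This proves the first bound.

For the second, let $J\subseteq\{1,\ldots,m\}$ have $k-2$ elements, let $K$ be a $(k-1)$-set of $\{0,1\}^J$, and let $\pi\in\{0,1\}$. Write $\bar J$ for the complement of $J$, and define the cone
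$$P(J,K,\pi):=\Big\{u:\ u(z)\geq0\ \textrm{ unless both } z_J\in K\textrm{ and }\sum_{i\in\bar J}z_i\equiv\pi\!\!\pmod 2\Big\}.$$
Suppose that $u\in P(J,K,\pi)$ violates $z$ and $z'$, and that $z_i\neq z'_i$ for some $i\in\bar J$. Exchanging these two entries produces vectors $\hat z,\hat z'$ whose parity on $\bar J$ is $1-\pi$. Then $0\leq u(\hat z)+u(\hat z')=u(z)+u(z')<0$, a contradiction. Thus all violated scenarios agree on $\bar J$, and there are at most $|K|=k-1$ of them. So $P(J,K,\pi)\subseteq F_{k,m}$.

Conversely, let $u\in F_{k,m}$ and let $S$ be as above. After reflections, $S$ is closed downwards. It then contains the origin and the $i$-th unit vector for every coordinate $i$ in which its elements differ, so there are at most $k-2$ such coordinates. Choose $J$ containing them, let $K$ be the projection of $S$ to $J$, and let $\pi$ be the common parity of $S$ on $\bar J$. Then $u\in P(J,K,\pi)$. Finally, $t_{k-1,k-2}=2^{\mathcal O(k)}$ by \eqref{count2}.
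\end{proof}

For $k=2$ the two cones say that all even scenarios hold, or that all odd scenarios hold. This is the formulation with one binary variable promised in the introduction.

\subsection{Keeping the size polynomial}

Let $\sigma_j(d)$ be the sum of the $j$ smallest values of $d^\top z$ over $\{0,1\}^m$. Then $u\in F_{k,m}$ if and only if $\sigma_k(d)-\sigma_{k-1}(d)\geq b$. By \cite[Theorem 1]{angulo} and linear programming duality, each of the constraints $y\in\conv(Y_{j,m})$ and $\sigma_j(d)\geq\tau$ has a linear extended formulation of size $\mathcal O(j^2m)$.

\begin{proposition}\label{compact}
Let $3\leq k\leq2^m$. The intersection of $F_{k,m}$ with a bounded box has a mixed-integer linear formulation whose numbers of variables and constraints are polynomial in $k$ and $m$. Its number of binary variables can be taken to be the logarithm of the right-hand side of \eqref{count1} or \eqref{count2} with $j=k-1$, plus $\mathcal O(1)$. If $k\leq m$, it can also be taken to be $\log\binom m{k-2}+\mathcal O(k)$.
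\end{proposition}

\begin{proof}
We use two standard facts. A Boolean circuit can be modeled by continuous variables and linear inequalities that force the correct gate values whenever the inputs are binary. The product of such a gate variable and a bounded continuous variable can be linearized exactly.

The proof of Lemma~\ref{count} describes $y(S)$ by subsets, bounded integers, and a nonnegative integer vector of bounded sum. Such objects can be recovered from their lexicographic ranks in time polynomial in $k$ and $m$ \cite{cover}. Let the binary variables hold these ranks, and let a circuit of polynomial size compute the binary digits of $y$ from them, with an arbitrary output on invalid ranks. Impose
$$y\in\conv(Y_{k-1,m}),\qquad\sigma_k(d)-d^\top y\geq b.$$
Since $d^\top y\geq\sigma_{k-1}(d)$, these constraints imply $u\in F_{k,m}$. Conversely, every $u\in F_{k,m}$ satisfies them with $y=y(S)$, where $S$ is the set in the proof of Proposition~\ref{cover}.

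If $k\leq m$, let the binary variables encode $J$, $y=y(K)$ and $\pi$ instead. The circuit also computes a permutation matrix that lists $J$ first, so that $d_J$ and $d_{\bar J}$ are available after linearization. Impose
\begin{gather*}
y\in\conv(Y_{k-1,k-2}),\qquad\sigma_k(d_J)-d_J^\top y+\sigma_1(d_{\bar J})\geq b,\\
\sigma_1(d_J)+\min\Big\{d_{\bar J}^\top s:\ s\in\{0,1\}^{\bar J},\ \textstyle\sum_is_i\not\equiv\pi\pmod2\Big\}\geq b.
\end{gather*}
For $k=3$ we have $K=\{0,1\}^J$, and the first line is omitted. For either value of $\pi$, the minimum is a shortest path problem with $\mathcal O(m)$ arcs, so the last constraint is linear in an extended space. We switch between its two versions with a big-$M$ term. The constraints imply $u\in P(J,K',\pi)$, where $K'$ is a $(k-1)$-set of best vectors for $d_J$. Conversely, they hold for the triple $(J,K,\pi)$ constructed from $u\in F_{k,m}$ in Proposition~\ref{cover}.
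\end{proof}

\section{Lower bounds}\label{lower}

For a binary vector $c$ of length $\ell$, let $\nu(c):=\sum_{i=1}^\ell2^{i-1}c_i$. We write $|z|$ for the number of ones in $z$.

\subsection{Subexponentially many violations}

Here we can exhibit points that are pairwise in conflict.

\begin{proposition}\label{clique}
If $2\leq k\leq m+2$, then $\chi_{k,m}\geq\binom m{k-2}$. If $3\leq k\leq2^{m-2}$, then
\begin{equation}\label{middle}
\log\chi_{k,m}\geq(m-\log k-2)\log\left(1+\frac{k}{4m}\right).
\end{equation}
\end{proposition}

\begin{proof}
Split a scenario as $(c,z)\in\{0,1\}^\ell\times\{0,1\}^{m-\ell}$. For $\theta\in\{0,\ldots,2^\ell\}^{m-\ell}$, let
$$u_\theta(c,z):=\nu(c)+\sum_i(2^{\ell+1}-\theta_i)z_i-2^{\ell+1}.$$
Its linear coefficients are positive. All $2^\ell$ scenarios with $z=0$ are violated, and none with $|z|\geq2$ is. If $z$ is the $i$-th unit vector $e_i$, then $u_\theta(c,e_i)=\nu(c)-\theta_i$. Hence $u_\theta$ is saturated exactly when
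\begin{equation}\label{sum}
\sum_i\theta_i=k-1-2^\ell.
\end{equation}
If $\theta\neq\theta'$ both satisfy \eqref{sum}, then $\theta_i<\theta'_i\leq2^\ell$ for some $i$. The scenario $(c,e_i)$ with $\nu(c)=\theta_i$ is tight for $u_\theta$ and violated by $u_{\theta'}$. So $\chi_{k,m}$ is at least the number of solutions of \eqref{sum}. Taking $\ell=0$ gives the first bound.

For the second, choose $\ell$ with $2^{\ell+1}\leq k-1<2^{\ell+2}$. Then $2^\ell\geq k/4$, and $h:=m-\ell-3$ satisfies $h\geq1$ and $h\geq m-\log k-2$. The right-hand side of \eqref{sum} lies between $2^\ell$ and $3\cdot2^\ell$. Fix $\theta_1$ and $\theta_2$ so that the other $h+1$ entries must sum to $2^\ell$. This leaves
$$\binom{2^\ell+h}{h}\geq\left(1+\frac{2^\ell}{h}\right)^h\geq\left(1+\frac k{4m}\right)^h$$
solutions.
\end{proof}

\subsection{Exponentially many violations}

The bound \eqref{middle} spends $\log k$ coordinates on a counter, and at a fixed tolerance it is only linear in $m$. To do better, we bound the size of a conflict-free class.

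\begin{lemma}\label{faces}
The points of a conflict-free class have at most $2^{m+1}m!$ distinct tight sets.
\end{lemma}

\begin{proof}
Let $W$ be the set of scenarios violated by no point of the class. Each $u$ in the class is nonnegative on $W$, and $T(u)\subseteq W$ because there are no conflicts. Hence $T(u)$ is the vertex set of a face of $\conv(W)$, possibly the empty face or the whole polytope.

We count faces by the usual volume argument for $0/1$ polytopes \cite{ziegler,fkr}. After deleting coordinates, we may assume that $\conv(W)$ is full-dimensional in $\RR^{m'}$ with $m'\leq m$. Triangulate it using its vertices. Every maximal simplex has volume at least $1/m'!$, so there are at most $m'!$ of them, each with $2^{m'+1}$ faces. Every face of $\conv(W)$ contains a simplex of the triangulation of the same dimension, which determines it.
\end{proof}

It remains to find many saturated points with distinct tight sets. We obtain the tight sets from the row spaces of random matrices. The proof of the next lemma is Odlyzko's argument \cite{odlyzko}, adapted to biased entries. Call a vector \emph{ternary} if its entries lie in $\{-1,0,1\}$.

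\begin{lemma}\label{span}
Fix $0<\gamma<1/2$ and $0<\delta<1$. Let $R$ be a random $0/1$ matrix with $\lfloor(1-\delta)n\rfloor$ rows and $n$ columns, whose entries are independent and equal to one with probability $\gamma$. There is an integer $s=s(\gamma,\delta)\geq1$ such that, with probability tending to one as $n\to\infty$, the row space of $R$ contains at most $(3n)^s$ ternary vectors.
\end{lemma}

\begin{proof}
Let $\xi$ be a vector of independent bits of mean $\gamma$. Let $q(s)$ be the supremum of $\PP(\lambda^\top\xi=\tau)$ over all $\tau\in\RR$ and all real vectors $\lambda$ with at least $s$ nonzero entries. Erd\H os \cite{erdos} proved that a combination of $N$ independent fair bits with nonzero coefficients takes any given value with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. Write each $\xi_i$ as the product of a fair bit and an independent bit of mean $2\gamma$, and condition on the latter bits. This shows that $q(s)\to0$ as $s\to\infty$. Fix $s$ with $12\,(3q(s))^\delta<1$.

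Consider a set $I$ of rows, a set $J$ of columns with $|J|=|I|$, and a ternary vector $v\in\RR^J$. Call this triple \emph{bad} if $R_{I,J}$ is invertible, the solution of $\lambda^\top R_{I,J}=v^\top$ has at least $s$ nonzero entries, and $\lambda^\top R_{I,j}\in\{-1,0,1\}$ for every column $j\notin J$. The columns in $J$ determine $\lambda$, and there are at least $\delta n$ other columns, which are independent. So a triple is bad with probability at most $(3q(s))^{\delta n}$. There are at most $12^n$ triples, and hence with probability tending to one none is bad.

In that event, take an invertible submatrix $R_{I,J}$ of maximum order. Every ternary vector in the row space is a combination of the rows in $I$, and it uses fewer than $s$ of them. There are at most $n^s$ such sets of rows. Each spans a space of dimension less than $s$, which contains at most $3^s$ ternary vectors.
\end{proof}

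\begin{proposition}\label{large}
Fix $0<\alpha<1$. If $2^{\alpha m}\leq k\leq2^{m-2}$, then $\log\chi_{k,m}\geq(\alpha-o(1))m^2$ as $m\to\infty$.
\end{proposition}

\begin{proof}
Let $H$ be the binary entropy function. Fix $0<\delta<\gamma$ with $\gamma+\delta<1/2$ and $H(\gamma+\delta)<\alpha$, and let $s$ be given by Lemma~\ref{span}. Put
$$D:=(3m)^s,\qquad\ell:=\lceil\log D\rceil,\qquad n:=m-2\ell-2,$$
as well as $h:=\lfloor(1-\delta)n\rfloor$ and $w:=\lfloor(\gamma+\delta)n\rfloor$. Note that $\ell=\mathcal O(\log m)$. We assume throughout that $m$ is large.

\medskip\noindent\emph{Step 1: many matrices.}
Let $\mathcal R$ be the set of $h\times n$ binary matrices in which every row has between $(\gamma-\delta)n$ and $w$ ones, and whose row space contains at most $D$ ternary vectors. By Lemma~\ref{span} and Hoeffding's inequality, the random matrix of that lemma lies in $\mathcal R$ with probability at least $1/2$. Since $\gamma<1/2$, each element of $\mathcal R$ has probability at most $\big(\gamma^{\gamma-\delta}(1-\gamma)^{1-\gamma+\delta}\big)^{hn}$. Therefore
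\begin{equation}\label{many}
\log|\mathcal R|\geq hn\left(H(\gamma)-\delta\log\frac{1-\gamma}\gamma\right)-1.
\end{equation}

\medskip\noindent\emph{Step 2: a function that is tight on the rows.}
Fix $R\in\mathcal R$, with row space $L$. Choose $f\in L^\perp$ with $\|f\|_1<1/4$ and $f^\top v\neq0$ for every ternary $v\notin L$. This is possible because only finitely many proper subspaces of $L^\perp$ must be avoided. For $z\in\{0,1\}^n$ and $c,c'\in\{0,1\}^\ell$, define
$$\psi(z,c):=|z|+\nu(c)-w+f^\top z,\qquad\varphi(z,c,c'):=\psi(z,c)+\eta\,\nu(c').$$
Here $\eta>0$ is so small that $2^\ell\eta$ is less than the distance between any two distinct values of $\psi$. The function $\varphi$ has $m-2$ variables, positive linear coefficients, and the following properties.
\begin{enumerate}
\item[(a)] Its zeros are the points $(z,c,0)$ with $z\in L$ and $|z|+\nu(c)=w$. Every row of $R$ occurs as such a $z$, because it has at most $w<2^\ell$ ones. At most $D$ vectors $z$ occur.
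\item[(b)] It takes each value at most $D$ times. Indeed, equal values force equal $c'$, equal $|z|+\nu(c)$, and equal $f^\top z$. The two vectors $z$ then differ by a ternary vector of $L$, and $c$ is determined by $z$.
\item[(c)] Its $2^\ell\geq D$ smallest values are each taken once, namely at the points $(0,0,c')$.
\item[(d)] It is negative only where $|z|\leq w$. So the number $N_0$ of points where it is negative is at most $2^{2\ell+H(\gamma+\delta)n}\leq k-1$.
\end{enumerate}

\medskip\noindent\emph{Step 3: saturation.}
We use the last two coordinates to reach exactly $k-1$ violations without creating new zeros. We have $0\leq k-1-N_0<2^{m-2}$. By (b), there is an open interval containing no value of $\varphi$ such that the number $N_1$ of points with values below it satisfies
$$0\leq\rho:=k-1-N_0-N_1<D.$$
Choose $\theta_1$ in this interval so that it is not a difference of two values of $\varphi$, and put $\varphi_1:=\varphi-\theta_1z_{m-1}$. This function is negative at exactly $N_0+N_1$ points, and it has no zeros with $z_{m-1}=1$.

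The values of $\varphi_1$ on the two halves $z_{m-1}=0$ and $z_{m-1}=1$ are disjoint. By (c), any repeated value of $\varphi_1$ therefore exceeds at least $D$ other values. Since $\rho<D$, there is a number $\theta_2$, not a value of $\varphi_1$, such that $\varphi_1<\theta_2$ at exactly $\rho$ points. Then
$$u_R:=\varphi_1-\theta_2z_m$$
is saturated. Its tight set consists of the zeros of $\varphi$, extended by $z_{m-1}=z_m=0$.

\medskip\noindent\emph{Step 4: counting classes.}
By (a), the set $T(u_R)$ determines a list of at most $D$ vectors that includes all rows of $R$. So the points $u_R$ have at least $|\mathcal R|/D^h$ distinct tight sets. Choose one point for each. Only the last two linear coefficients can be negative. Keep at least a quarter of the chosen points, all with the same signs there, and apply a common reflection to make $d\geq0$. This preserves saturation and keeps the tight sets distinct. Lemma~\ref{faces} and \eqref{many} now give
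\begin{align*}
\log\chi_{k,m}&\geq\log\frac{|\mathcal R|}{4D^h\,2^{m+1}m!}\\
&\geq(1-\delta)\left(H(\gamma)-\delta\log\frac{1-\gamma}\gamma\right)m^2-\mathcal O(m\log m).
\end{align*}
The coefficient of $m^2$ can be made arbitrarily close to $\alpha$, by first taking $H(\gamma)$ just below $\alpha$ and then taking $\delta$ small.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{rays}, $\mu_{k,m}\geq\log\chi_{k,m}$. We check in each case that the lower bounds on $\log\chi_{k,m}$ meet the upper bounds of Section~\ref{upper}.

If $k/m\to0$, then \eqref{small} and Proposition~\ref{clique} place both quantities within $\mathcal O(k)$ of $\log\binom m{k-2}=(k-2)\log(m/k)+\mathcal O(k)$. If $k=\Theta(m)$, then \eqref{middle} gives $\Omega(m)$, while Proposition~\ref{cover} and \eqref{count2} give $\mathcal O(m)$.

Now let $k/m\to\infty$. When $k\leq m^{3/2}$, \eqref{count2} gives $\mu_{k,m}\leq m\log(k/m)+\mathcal O(m)$. When $k>m^{3/2}$, \eqref{count1} gives $\mu_{k,m}\leq m\log(k/m)+\mathcal O(m\log\log k)$, and $\log\log k=o(\log(k/m))$ because $k/m\geq k^{1/3}$. For the lower bound, we may pass to a subsequence on which $(\log k)/m$ tends to some $\alpha_0\in[0,1]$. If $\alpha_0=0$, we apply \eqref{middle}. If $\alpha_0>0$, then $m\log(k/m)=(\alpha_0+o(1))m^2$, and we apply Proposition~\ref{large} with $\alpha$ arbitrarily close to $\alpha_0$ from below.
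\end{proof}

The lower bounds do not depend on having a variable right-hand side or an unbounded domain.

\begin{corollary}\label{portfolio}
In Example~\ref{assets}, let $b_0<0$, and let $X$ be a closed convex set containing all points of $\RR^n_+$ sufficiently close to $(0,\ldots,0,b_0/l_n)$. This holds for $X=\RR^n_+$, and for $X=[0,1]^n$ when $l_n<b_0$. If $n\to\infty$ and $3\leq k\leq2^{n-3}$, then the feasible set $G$ in \eqref{model} satisfies the three estimates of Theorem~\ref{main}, with $\mu(G)$ in place of $\mu_{k,m}$ and $n$ in place of $m$. In particular, $\mu(G)=(1+o(1))n^2$ at any fixed tolerance $0<\epsilon<1/8$.
\end{corollary}

\begin{proof}
We have $\mu(G)\leq\mu_{k,n}$. For the other direction, given $u=(d,b)\in\RR^{n-1}\times\RR$, put
$$x_j(u):=\frac{d_j}{g_j-l_j}\quad(j<n),\qquad x_n(u):=\frac1{l_n}\Big(b_0-b-\sum_{j<n}l_jx_j(u)\Big).$$
For a scenario $(z,z_n)\in\{0,1\}^{n-1}\times\{0,1\}$ with return vector $a$, we get
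$$a^\top x(u)-b_0=u(z)+(g_n-l_n)\,x_n(u)\,z_n.$$
If $u$ is small and $d\geq0$, then $x(u)\in X$ and $x_n(u)$ is close to $b_0/l_n>0$. All scenarios with $z_n=1$ are then satisfied, so $x(u)\in G$ if and only if $u\in F_{k,n-1}$. Lemma~\ref{rays} gives $\mu(G)\geq\log\chi_{k,n-1}$, and we bounded this quantity in the proof of Theorem~\ref{main}.
\end{proof}

\section{Extensions}\label{extensions}

\subsection{Joint constraints}

Angulo also considers $r$ rows that depend on the same vector $z$, where a scenario fails if any row fails \cite[Section 4.1]{angulo}. When all rows vary freely, the feasible set is
$$F^r_{k,m}:=\big\{(u_1,\ldots,u_r):\ |S(u_1)\cup\cdots\cup S(u_r)|\leq k-1\big\}.$$
His formulation for this case lists the discarded scenarios one by one, using $(k-1)m$ binary variables, and has further binary variables that select rows. With enough rows, the list cannot be compressed beyond forgetting its order.

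\begin{theorem}\label{joint}
If $2\leq k\leq2^m$ and $r\geq2(k-1)$, then $\mu(F^r_{k,m})=\big\lceil\log\binom{2^m}{k-1}\big\rceil$.
\end{theorem}

\begin{proof}
For each set $S$ of $k-1$ scenarios, take the cone in which all rows hold outside $S$. These cones cover $F^r_{k,m}$, which gives the upper bound.

For the lower bound, let $f_s(z):=\|z-s\|_1-1$ for $s\in\{0,1\}^m$. On $\{0,1\}^m$ this is an affine function, and it is negative only at $s$. Given $S=\{s_1,\ldots,s_{k-1}\}$ and an integer $i\geq1$, consider the feasible point
$$U_S(i):=\big(if_{s_1},\ldots,if_{s_{k-1}},\ f_{s_1}/i,\ldots,f_{s_{k-1}}/i,\ 0,\ldots,0\big).$$
As in Lemma~\ref{rays}, lift these points to a formulation with $p$ integer variables, and label $S$ with a residue modulo two that occurs for infinitely many $i$. Suppose that $S\neq S'$ have the same label. Then the midpoint of $U_S(i)$ and $U_{S'}(i')$ is feasible for some fixed $i$ and arbitrarily large $i'$. For large $i'$, its first $k-1$ rows violate all of $S'$, and its next $k-1$ rows violate all of $S$. This is a contradiction, since $|S\cup S'|\geq k$. Hence $2^p\geq\binom{2^m}{k-1}$.
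\end{proof}

For $k=2$, one row thus needs only one integer variable, whereas two rows need exactly $m$.

\subsection{Other binary polytopes}

The scenarios in \cite{angulo} may be the vertices of a binary polytope $Q\subseteq[0,1]^m$ other than the hypercube. The first cover in Proposition~\ref{cover} still applies, and a $(k-1)$-set of vertices is still determined by its sum, which lies in $\{0,\ldots,k-1\}^m$. So $\lceil m\log k\rceil$ binary variables suffice for every $Q$ with at least $k$ vertices. By Theorem~\ref{main}, the hypercube is therefore asymptotically a worst case among all binary polytopes whenever $k\leq2^{m-2}$ and $\log k/\log m\to\infty$.

\section{Concluding remarks}\label{conclusions}

For continuous decisions and superpolynomial $k\leq2^{m-2}$, the vector $y$ of \cite{angulo} carries asymptotically no redundant bits. Neither general integer variables nor arbitrary convex constraints reduce their number. For smaller $k$ there are real savings, and on bounded domains they are available within polynomial size.

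We have not determined the constant factor when $k=\Theta(m)$, and we have not treated tolerances of $1/4$ or more. The lower bounds also use exactness, and for general integer variables they involve points at very different scales. It would be useful to know how quickly they deteriorate when a formulation may err slightly in the tolerance or in the constraint.

\end{document}
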